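# MINIMAX REGRET FOR MP CONVEX OBJECTIVES WITH SPARSE OPTIMIZERS: LOWER BOUNDS AND OPTIMALITY OF MULTINOMIAL POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An objective on the simplex is MP convex if its expectation under multinomial sampling is convex in the sampling mean at every resolution. When such an objective has an optimizer supported on $s$ of the $K$ coordinates, multinomial mirror descent has bandit regret $\widetilde O((Ks)^{1/4}T^{3/4})$, although $s=1$ permits $\widetilde O(\sqrt{KT})$. We ask whether the change of exponent at $s=2$ is caused by the algorithm or by the problem. We prove that the minimax regret is $\Theta((Ks)^{1/4}T^{3/4})$, with no logarithmic gap, for every $s\ge2$ and $Ks\le T\le K^3/s$. For $T\le K^2$, sums of absolute values of shifted subset sums already force this rate. For $s=2$, we determine the rate at every horizon up to logarithmic factors. The lower bounds hold even when exploration is free.

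## 1 INTRODUCTION

An allocation problem may offer many alternatives while its best allocation uses only a few. Anonymous (2026) exploits this under noisy one-point feedback by playing the empirical frequencies of $n$ categorical draws and learning their mean. The resulting guarantee requires the expected loss to be convex in that mean, a property called *MP convexity*. It holds for the subset-sum plus quadratic (SSQ) objectives of that paper.

We determine how much MP convexity helps an arbitrary learner. Over a range of horizons of multiplicative length $(K/s)^2$, no method improves on multinomial sampling by more than a constant factor.

### 1.1 Motivation

There are good reasons to expect $\sqrt{KT}$ regret when $s$ is bounded. The exponent $3/4$ comes from a sampling error of order $\sqrt{s/n}$, which other algorithms need not incur. Finding one good coordinate costs about $\sqrt{KT}$, and a known support leaves a convex bandit of bounded dimension. The remaining obstacle is a pair of coordinates that are useful only together. Such a pair creates the spurious local minimum in Proposition F.1 of Anonymous (2026), and MP convexity excludes spurious local minima.

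We show that MP convex objectives can still conceal a pair, exactly as well as the multinomial guarantee allows. The main difficulty is that a hard instance must have a convex policy value at *every* resolution. Even the maximum of two linear functions can fail this requirement (Anonymous, 2026, Example A.1).

### 1.2 Related work

**Bandit convex optimization.** Table 1 lists the closest bounds. Rajaraman & Han (2026) proved that the $T^{3/4}$ rate of Flaxman et al. (2005) is optimal on the Euclidean ball at intermediate horizons. A later preprint (arXiv:2612.49284) gives versions for bounded objectives on every convex body. These results impose neither sparsity nor MP convexity, and their $T^{3/4}$ phase begins at $T\asymp K^2$. Ours begins at $Ks$.

Our second construction shares with Rajaraman & Han the idea of confining information to a thin region. Their region is unknown to the learner. Ours is known, and its purpose is to be missed by coarse multinomial samples.

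Table 1: Regret with unit Lipschitz constant and noise level.

| Source | Objective class | Horizons | Regret |
|---|---|---|---|
| Fokkema et al. (2024); Bakhtiari et al. (2026) | Bounded convex | All | $\widetilde O(K^{3/2}\sqrt T)$ |
| Rajaraman & Han (2026) | Convex, on the ball | $K^2\lesssim T\lesssim K^{10/3}$ | $\Omega(K^{1/2}T^{3/4})$ |
| Anonymous (2026) | Convex, $s=1$ | All | $\widetilde O(\sqrt{KT})$ |
| Anonymous (2026) | MP convex, $s\ge2$ | All | $O((Ks\log K)^{1/4}T^{3/4})$ |
| **Theorem 3.1** | MP convex, $s\ge2$ | $Ks\le T\le K^3/s$ | $\Theta((Ks)^{1/4}T^{3/4})$ |
| **Theorem 3.2** | SSQ, $s\ge2$ | $Ks\le T\le K^2$ | $\Theta((Ks)^{1/4}T^{3/4})$ |
| **Corollary 3.1** | MP convex, $s=2$ | All | $\widetilde\Theta(\min\{T,K^{1/4}T^{3/4},K\sqrt T\})$ |

**Sparsity in high dimension.** Wang et al. (2018) study zeroth-order optimization under sparsity assumptions on the objective or its gradients. Here only the optimizer is assumed sparse. Hao et al. (2020) find a $T^{2/3}$ phase for sparse linear bandits, caused by informative actions having high regret. Our bounds also hold for the final optimization error, so they do not rely on that tradeoff.

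**Convexity of Bernstein polynomials.** The policy value is a multivariate Bernstein polynomial. Classical sufficient conditions for its convexity constrain second differences at each grid point (Chang & Davis, 1984; Sauer, 1991). We start from the same Hessian formula, but establish positivity only after averaging over the grid.

### 1.3 Our contributions

**The minimax rate in dimension, sparsity and horizon.** Theorem 3.1 proves a lower bound for all adaptive algorithms. A change of mirror map removes the logarithm from the known upper bound, so the two agree up to constants.

**A construction of MP convex objectives.** Proposition 2.2 places an interaction between two coordinates inside a narrow window. An SSQ term then makes the policy value convex at all resolutions while revealing very little about the two coordinates.

**Hardness of the explicit class.** Theorem 3.2 obtains the same rate, on a shorter range, from piecewise linear SSQ objectives.

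## 2 Problem Formulation and Planted Pairs

This section defines the minimax problem and gives the two constructions. Throughout, $c,C>0$ denote universal constants whose values may change.

### 2.1 Problem statement

Let $\Delta_{K-1}$ be the probability simplex in $\mathbb R^K$, and write $x(S):=\sum_{k\in S}x_k$. The unknown objective $V$ is convex and $L$-Lipschitz in $\ell_1$, with minimum $V^*$. A query $X_t\in\Delta_{K-1}$ returns $Y_t$. The noise $Y_t-V(X_t)$ has absolute value at most $\sigma$ and is centered given $X_t$ and the past.

Following Anonymous (2026), call $V$ *MP convex* if
$$F_{V,n}(m):=\mathbb E_{N\sim\mathrm{Mult}(n,m)}V(N/n)$$
is convex for every $n\ge1$. Call it *SSQ* if it is a convex quadratic on the simplex plus finitely many terms $\varphi(x(S))$ with $\varphi$ convex. SSQ objectives are MP convex (Anonymous, 2026, Proposition 2.1). A continuous MP convex function is convex, since $F_{V,n}\to V$ pointwise.

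Let $\mathcal M_s$ consist of the $L$-Lipschitz MP convex objectives having an optimizer with at most $s$ nonzero coordinates. Let $\mathcal S_s$ be its SSQ subclass. For a class $\mathcal V$, define
$$\mathfrak R_T(\mathcal V):=\inf\sup\ \mathbb E\sum_{t=1}^T\big(V(X_t)-V^*\big),\qquad \mathfrak E_T(\mathcal V):=\inf\sup\ \mathbb E\big[V(\widehat x)-V^*\big].$$
The infima are over randomized algorithms, and $\widehat x$ is a point reported after $T$ queries. The suprema are over $V\in\mathcal V$ and admissible noise. Reporting the average query gives $\mathfrak E_T\le\mathfrak R_T/T$.

We assume $0<L\le\sigma$ and put $\bar T:=(L/\sigma)^2T$. By monotonicity in $L$ and $\sigma$, the resulting orders in $K,s,T$ hold for any fixed positive $L,\sigma$.

### 2.2 Pair families

**Definition 2.1 (Pair family).** Let $A,B$ be disjoint sets, each with at least $d$ elements. A *pair family* with parameters $(\varepsilon,\iota,C_0)$ consists of functions $G_0$ and $G_{ij}$, $(i,j)\in A\times B$, on $\mathbb R_{\ge0}^{A\cup B}$ with the following properties.

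- **(P1)** Each function is $C_0$-Lipschitz in $\ell_1$ and has absolute value at most $C_0$ at the origin.
- **(P2)** For each $(i,j)$ there is $w^\circ$ with $\|w^\circ\|_1=2$ such that $G_{ij}(w)-G_{ij}(w^\circ)$ is always at least $-\varepsilon/8$, and is at least $\varepsilon/4$ when $w_i,w_j\le1/4$.
- **(P3)** For every $w$,
$$\frac1{|A||B|}\sum_{i,j}\big(G_{ij}(w)-G_0(w)\big)^2\le\iota\,(1+\|w\|_1).$$

For $K\ge1024$ and $2\le s\le K$, set
$$r:=\min\{\lfloor s/2\rfloor,\lfloor K/1024\rfloor\},\qquad \theta:=\frac1{2r},\qquad d:=\Big\lfloor \frac K{2r}\Big\rfloor\ge512.$$
Since $r\ge s/2048$ and $d\ge K/(4r)$,
$$\theta^2/d\le C/(Ks),\qquad \theta^2/d^2\le4/K^2.\tag{1}$$
Partition the coordinates into sets $A_1,B_1,\dots,A_r,B_r$ of size at least $d$. Let $w^\ell(x)$ be the restriction of $x/\theta$ to the *group* $A_\ell\cup B_\ell$. Given a pair family on each group, with common parameters, and pairs $I_\ell\in A_\ell\times B_\ell$, define
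$$V_I(x):=\lambda\theta\sum_{\ell=1}^rG_{I_\ell}\big(w^\ell(x)\big),\qquad 0<\lambda\le\frac L{6C_0}.\tag{2}$$

**Lemma 2.1 (Testing bound).** *Each $V_I$ is $L$-Lipschitz. If $\lambda^2\theta^2\iota T\le\sigma^2/4000$, then every algorithm has $\mathbb E[V_I(\widehat x)-V_I^*]\ge\lambda\varepsilon/32$ for some $I$ and some admissible noise.*

The proof is in Appendix A.

### 2.3 Two constructions

The first construction divides $J:=A\cup B$ at random and asks for unit mass on each side:
$$G(w):=\mathbb E_S\big[\,|w(S)-1|+|w(J\setminus S)-1|\,\big].\tag{3}$$
For $G_0$, each coordinate belongs to $S$ independently with probability $(1+\varepsilon)/2$. For $G_{ij}$, a fair coin instead places exactly one of $i,j$ in $S$, independently of the other coordinates.

**Proposition 2.1 (An SSQ pair family).** *For $0<\varepsilon\le1/2$, these functions form a pair family with $C_0=2$ and $\iota=C(\varepsilon^4/d+1/d^2)$. The objectives (2) are piecewise linear and belong to $\mathcal S_s$.*

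The proof is in Appendix B. The term $1/d^2$ arises because querying the correct pair produces a signal of constant size. The second construction reduces that signal to order $\varepsilon$.

Put $y_0:=1-2\varepsilon$, $z_0:=1+2\varepsilon$, and
$$\omega(t):=\sqrt{t^2+\varepsilon^2}-\varepsilon,\qquad \psi(a):=\sqrt{a+\varepsilon^2},\qquad \phi(a):=\psi(a)-a/4,$$
$$g(y,z):=\Big(1-\frac{(y-y_0)^2}{\varepsilon^2}\Big)_+^2\Big(1-\frac{(z-z_0)^2}{\varepsilon^2}\Big)_+^2.$$
We call $\{g>0\}$ the *window*. For $0\le a\le y$ and $0\le b\le z$, let
$$\Gamma(y,z,a,b):=M\big[\omega(y-y_0)+\omega(z-z_0)-\varepsilon^2\psi(a)-\varepsilon^2\psi(b)\big]-\varepsilon\,g(y,z)\phi(a)\phi(b).\tag{4}$$
Set $G_{ij}(w):=\Gamma(w(A),w(B),w_i,w_j)$ and $G_0(w):=\Gamma(w(A),w(B),0,0)$.

**Proposition 2.2 (A windowed MP convex pair family).** *There are universal constants $M,C_0,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, these functions form a pair family with $\iota=C(\varepsilon^4/d+\varepsilon^2/d^2)$. The objectives (2) belong to $\mathcal M_s$.*

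The proof is in Appendix C. To see the mechanism, let $h=1/(n\theta)$ be the grid spacing of $w$ at resolution $n$. When $h\ge6\varepsilon$, the window contains no grid point. For smaller $h$, discretizing the last term of (4) creates a convexity defect of order $\varepsilon\sqrt h$, measured against the curvature of $\psi$. However, a sample enters the window with probability only $O(\varepsilon/\sqrt h)$. The averaged defect is therefore $O(\varepsilon^2)$ at every resolution, and the terms $-M\varepsilon^2\psi$ cancel it.

## 3 Minimax Regret with a Sparse Optimizer

### 3.1 A multinomial algorithm without the logarithm

We keep the sampling rule, score and floor of Anonymous (2026). We replace entropy by the square-root potential that removes the logarithm in multi-armed bandits (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021). Its Bregman divergence is
$$D(z,m):=\sum_k(\sqrt{z_k}-\sqrt{m_k})^2/\sqrt{m_k}.$$

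**Algorithm 1** (for $\bar T\ge64Ks$)

1. Set $n:=\lceil\sqrt{s\bar T/K}\rceil$, $\eta:=1/(4\sigma\sqrt{nT})$ and $\delta:=4n/T$.
2. Play $\mathbf 1/K$, store $Y_1$, and set $m_2:=\mathbf 1/K$.
3. For $t=2,\dots,T$, draw $N_t\sim\mathrm{Mult}(n,m_t)$, play $N_t/n$, and set
$$\widehat g_{t,k}:=(Y_t-Y_1)\Big(\frac{N_{t,k}}{m_{t,k}}-n\Big),\qquad m_{t+1}:=\operatorname*{arg\,min}_{z\in\Delta_{K-1},\ z\ge\delta\mathbf 1}\big\{\eta\langle\widehat g_t,z\rangle+D(z,m_t)\big\}.$$

### 3.2 MP convex objectives

**Theorem 3.1 (Minimax regret under MP convexity).** *For all $2\le s\le K$ and $T\ge1$,*
$$cL\min\Big\{1,\Big(\frac{Ks}{\bar T}\Big)^{1/4},\frac K{\sqrt{\bar T}}\Big\}\le\mathfrak E_T(\mathcal M_s)\le\frac{\mathfrak R_T(\mathcal M_s)}T\le CL\min\Big\{1,\Big(\frac{Ks}{\bar T}\Big)^{1/4}\Big\}.$$
*In particular, for $Ks\le\bar T\le K^3/s$,*
$$\mathfrak R_T(\mathcal M_s)=\Theta\big(\sqrt{L\sigma}\,(Ks)^{1/4}T^{3/4}\big).$$

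For $L=\sigma=1$ and $\sqrt{s/K}\le\varepsilon\le c$, it follows that $\Theta(Ks/\varepsilon^4)$ queries are necessary and sufficient for expected error $\varepsilon$.

When $s=2$, the last term of the lower bound is also attained up to logarithms. Thus the $T^{3/4}$ phase does end near $\bar T=K^3$.

**Corollary 3.1 (All horizons for support size two).** *Let $\Psi:=\min\{LT,\sqrt{L\sigma}\,K^{1/4}T^{3/4},\sigma K\sqrt T\}$. For all $K\ge2$ and $T\ge1$,*
$$c\,\Psi\le\mathfrak R_T(\mathcal M_2)\le C\,\Psi\log^5(2KT).$$

### 3.3 SSQ objectives

**Theorem 3.2 (Minimax regret for SSQ objectives).** *For $2\le s\le K$ and $\bar T\le K^2$, both $\mathfrak E_T(\mathcal S_s)$ and $\mathfrak R_T(\mathcal S_s)/T$ are $\Theta\big(L\min\{1,(Ks/\bar T)^{1/4}\}\big)$. The lower bound uses only piecewise linear objectives.*

All three statements are proved in Appendix D.

## 4 Conclusion

For MP convex objectives in high dimension, allowing a second coordinate in the optimizer changes the optimal horizon exponent from $1/2$ to $3/4$. Multinomial sampling attains the optimal dependence on $K$, $s$ and $T$ together. Our bounds do not determine the rate for $s\ge3$ beyond $\bar T=K^3/s$, or for SSQ objectives beyond $\bar T=K^2$. Settling the latter case would show whether subset-sum structure is statistically more useful than MP convexity alone.

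## A Proof of the Testing Bound

We use a stopped change of measure, as in lower bounds for linear bandits (Lattimore & Szepesvári, 2020, Chapter 24).

**Observations.** We have $\sum_\ell\|w^\ell(x)\|_1=2r$. Hence (P1) shows that $V_I$ is $L$-Lipschitz and $|V_I|\le\frac32\lambda C_0\le\sigma/4$. The same holds if one group uses $G_0$.

Let each observation take the values $\pm\sigma/2$, with mean equal to the objective value. This noise is admissible. For two means $\mu,\mu'\in[-\sigma/4,\sigma/4]$, bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}\le6(\mu-\mu')^2/\sigma^2.\tag{5}$$
Draw $I$ uniformly. By conditioning on its seed, we may take the algorithm to be deterministic.

**Heavy groups.** Call group $\ell$ *heavy* if $\sum_t\|w^\ell(X_t)\|_1>16T$ or $\|w^\ell(\widehat x)\|_1>16$. At most $r/4$ groups are heavy in any run.

Fix $\ell$ and the pairs of the other groups. Stop the interaction just before a query would raise the cumulative mass $\sum_t\|w^\ell(X_t)\|_1$ above $16T$. Let $P_{ij}$ and $P_0$ be the laws of the stopped transcript when group $\ell$ uses $G_{ij}$ and $G_0$, respectively. The stopped transcript determines the event
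$$E_{ij}:=\big\{\ell\text{ is not heavy, and }\max\{w^\ell_i(\widehat x),w^\ell_j(\widehat x)\}>1/4\big\}.$$

**Change of measure.** If $\ell$ is not heavy, at most $64$ coordinates of $w^\ell(\widehat x)$ exceed $1/4$. So the average of $P_0(E_{ij})$ over $(i,j)$ is at most $64/d\le1/8$. The chain rule, (5) and (P3) bound the average of $\mathrm{KL}(P_0\|P_{ij})$ by
$$6\lambda^2\theta^2\iota\cdot17T/\sigma^2\le1/32.$$
By the Pinsker and Jensen inequalities, the average of $P_{ij}(E_{ij})$ is at most $1/4$.

In expectation, therefore, at least $r/2$ groups have both planted coordinates of $w^\ell(\widehat x)$ at most $1/4$. The points $\theta w^\circ$ from (P2) combine into a feasible point $x^\circ$, and
$$\mathbb E[V_I(\widehat x)-V_I(x^\circ)]\ge\lambda\theta\Big(\frac r2\cdot\frac\varepsilon4-\frac r2\cdot\frac\varepsilon8\Big)=\frac{\lambda\varepsilon}{32}.\qquad\square$$

## B Proof for the SSQ Family

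**Membership, (P1) and (P2).** The functions (3) are nonnegative, $1$-Lipschitz, and equal to $2$ at the origin. With $w^\circ=e_i+e_j$, we have $G_{ij}(w^\circ)=0$. Thus $V_I$ has an optimizer with $2r\le s$ nonzero coordinates. It is SSQ because it is a nonnegative combination of terms $|x(S)-\theta|$.

Adding and subtracting the arguments of the two absolute values gives
$$G_{ij}(w)\ge\max\big\{\big|\|w\|_1-2\big|,\ \varepsilon(\|w\|_1-w_i-w_j)\big\}.$$
Suppose $w_i,w_j\le1/4$. The first term is at least $1$ if $\|w\|_1\le1$, and otherwise the second is at least $\varepsilon/2$. This proves (P2).

**Property (P3).** Fix $w$ and encode $S$ by signs $\xi\in\{\pm1\}^J$, with $\xi_k=1$ on $S$. Put
$$f(\xi):=(1-w(S))_++(1-w(J\setminus S))_+\in[0,2].$$
Then $G(w)=2\,\mathbb Ef+\|w\|_1-2$, so $G_{ij}-G_0=2(\mathbb E_{ij}f-\mathbb E_0f)$. Replacing each $w_k$ by $\min\{w_k,1\}$ leaves $f$ unchanged, so assume $w_k\le1$.

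Identify functions on the cube with their multilinear extensions. For independent signs with mean $t$, Parseval's identity (O'Donnell, 2014, Chapter 8) reads
$$\sum_{U\subseteq J}(1-t^2)^{|U|}\big(\partial_Uf(t\mathbf 1)\big)^2=\mathbb E f^2.\tag{6}$$
Under the planted law, $\mathbb E(\xi_i-\varepsilon)=\mathbb E(\xi_j-\varepsilon)=-\varepsilon$ and $\mathbb E(\xi_i-\varepsilon)(\xi_j-\varepsilon)=-(1-\varepsilon^2)$. Expanding at $\varepsilon\mathbf 1$ gives
$$\mathbb E_{ij}f-\mathbb E_0f=-\varepsilon(\partial_if+\partial_jf)(\varepsilon\mathbf 1)-(1-\varepsilon^2)\,\partial_i\partial_jf(\varepsilon\mathbf 1).\tag{7}$$
By (6), the squares of the last term sum to at most $4$ over all pairs.

For the first term, let $\widetilde f:=\sum_k\partial_kf$. On the cube, $|\partial_kf|\le w_k$, and every $\partial_kf$ vanishes when $w(S)$ and $w(J\setminus S)$ are both at least $2$. For $0\le t\le1/2$, each coordinate falls on each side with probability at least $1/4$. Since $1-e^{-w_k}\ge w_k/2$,
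$$\mathbb P(w(S)<2)\le e^2\,\mathbb Ee^{-w(S)}\le e^{2-\|w\|_1/8},$$
and likewise for $J\setminus S$. Hence
$$\mathbb E\widetilde f^{\,2}\le2\|w\|_1^2e^{2-\|w\|_1/8}\le C.$$
Applying (6) to $\widetilde f$ gives $\|\nabla\widetilde f(t\mathbf 1)\|_2\le C$.

The function $f$ is even, so $\nabla f(0)=0$. Also $\frac{d}{dt}\nabla f(t\mathbf 1)=\nabla\widetilde f(t\mathbf 1)$. Therefore $\|\nabla f(\varepsilon\mathbf 1)\|_2\le C\varepsilon$. The mean square of (7) over $A\times B$ is thus at most $C(\varepsilon^4/d+1/d^2)$. $\square$

## C Proof for the Windowed Family

Assume $\varepsilon\le10^{-4}$. Sections C.1 and C.2 prove MP convexity for a sufficiently large universal $M$; the constants there do not depend on $M$. Section C.3 then chooses $\varepsilon_0$ and verifies the remaining properties.

### C.1 Binomial averages

Fix $0<h<6\varepsilon$. Write $\partial_h\phi(a):=(\phi(a+h)-\phi(a))/h$ and $\kappa:=-\partial_h^2\phi=-\partial_h^2\psi$. For $a\ge0$, put $t_j:=\sqrt{a+jh+\varepsilon^2}$. Direct calculation gives
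$$\kappa(a)=\frac2{(t_0+t_1)(t_1+t_2)(t_0+t_2)},\qquad \frac1{4t_1^3}\le\kappa(a)\le\frac1{t_1^3}.\tag{8}$$
The lower bound uses the AM–GM inequality and $t_0+t_2\le2t_1$.

For $p\in(0,1)$ and $Z\sim\mathrm{Bin}(k,p)$, define
$$f_k:=\mathbb E\phi(hZ),\qquad f'_k:=\mathbb E\,\partial_h\phi(hZ),\qquad \kappa_k:=\mathbb E\kappa(hZ),\qquad \rho:=\sqrt{p+h+\varepsilon^2}.$$
Note that $p\le\rho^2\le2$. Adding one Bernoulli trial gives
$$f_{k+1}-f_k=hpf'_k,\qquad f'_{k+1}-f'_k=-hp\kappa_k.\tag{9}$$

**Lemma C.1 (Moments and a curvature inequality).** *If $|hk-1|\le1/4$, then*
$$0\le f_k\le C\rho,\qquad 0\le f'_k\le C/\rho,\qquad 0\le\kappa_k\le C/\rho^3,\qquad f_k+4\sqrt h\ge c\rho,\tag{10}$$
$$\frac k{k-1}\cdot\frac{(f'_{k-1})^2}{f_k+4\sqrt h}\le\kappa_{k-2}-\frac1{64\rho^2}.\tag{11}$$

*Proof.* For $0\le a\le5/4$, we have $t_0\le t_1\le3/2$ and $t_1-t_0\le\sqrt h$. Moreover,
$$t_0(1-t_0/4)\le\phi\le t_1,\qquad 0\le\partial_h\phi=\frac{1-t_0/4-t_1/4}{t_0+t_1}\le\frac1{t_1}.\tag{12}$$
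In particular, $\phi+4\sqrt h\ge t_1/2$.

Take $a=hZ$, so that $\mathbb Et_1^2\le2\rho^2$. The binomial bound $\mathbb E\frac1{(Z+1)(Z+2)}\le(kp)^{-2}$ gives
$$\mathbb Et_1^{-4}\le\min\{(h+\varepsilon^2)^{-2},\,2(hkp)^{-2}\}\le C\rho^{-4}.$$
Now (10) follows from (8), (12) and Jensen's inequality. Its last part uses $\mathbb Et_1\ge(\mathbb Et_1^{-4})^{-1/4}$.

For (11), first observe that
$$\frac1{\kappa\,(t_0+t_1)^2}\le\frac{4t_1^3}{(t_0+t_1)^2}=t_1\Big(1+\frac{t_1-t_0}{t_0+t_1}\Big)^2\le t_1+3(t_1-t_0)\le t_0+4\sqrt h.$$
Together with (12), this yields
$$(\partial_h\phi)^2\le\frac{(1-t_0/4)(1-t_1/4)}{(t_0+t_1)^2}\le\kappa\,(\phi+4\sqrt h)(1-t_1/4).$$
Since $k/(k-1)\le1+2h$ and $t_1\ge\sqrt h\ge16h$,
$$\frac k{k-1}\cdot\frac{(\partial_h\phi)^2}{\phi+4\sqrt h}\le\kappa\,(1-t_1/8)\le\kappa-\frac1{32t_1^2}.$$
Average over $a=hZ$ with $Z\sim\mathrm{Bin}(k-2,p)$, using Cauchy–Schwarz on the left and Jensen on the right. This proves (11) with $f'_{k-2}$ and $f_{k-2}$ on the left. Finally, (9) gives $0\le f'_{k-1}\le f'_{k-2}$ and $f_k\ge f_{k-2}$. $\square$

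### C.2 Convexity at every resolution

It suffices to treat one group $A\cup B$ with pair $(i,j)$. As a function of $x$, write (4) as $MU-\varepsilon W$, where $U$ is the bracket and $W=g(y,z)\phi(a)\phi(b)$. The function $U$ is SSQ.

Fix $n$ and put $h:=1/(n\theta)$. On the sampling grid, $z-y$ is an integer multiple of $h$, whereas $0<z-y<6\varepsilon$ in the window. If $h\ge6\varepsilon$, then $F_{W,n}=0$ and the policy value is convex. Assume from now on that $h<6\varepsilon$.

Fix $m$ in the relative interior of the simplex and a direction $u$ with $\sum_ku_k=0$. For a function $P$ on the simplex, differentiating the product law of the $n$ draws gives
$$Q(P):=\frac{D^2F_{P,n}(m)[u,u]}{n(n-1)h^2}=\frac1{h^2}\sum_{k,k'}u_ku_{k'}\,\mathbb EP\Big(\frac{N+e_k+e_{k'}}n\Big),\quad N\sim\mathrm{Mult}(n-2,m).\tag{13}$$
We will prove $\varepsilon Q(W)\le C\,Q(U)$.

**Notation.** The *blocks* are $A$, $B$ and, when $r\ge2$, the complement $O$ of $A\cup B$. Letters $X,Y$ range over blocks. Put
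$$v_X:=u(X),\qquad |v|^2:=v_A^2+v_B^2,\qquad p:=\frac{m_i}{m(A)},\qquad q:=\frac{m_j}{m(B)},$$
$$\alpha:=u_i-pv_A,\qquad \beta:=u_j-qv_B,\qquad \mu_X:=\max\{1,m(X)/\theta\}.$$
The quantities of Section C.1 are taken at $p$, and a bar denotes the same quantity at $q$.

Let $\zeta:=(N(X))_X$ be the vector of block counts, with mass function $\pi$. For a block-count vector $\nu$, write $k=\nu_A$, $l=\nu_B$ and $g_\nu:=g(hk,hl)$. Call $\zeta$ *near* if $|h\zeta_A-y_0|$ and $|h\zeta_B-z_0|$ are both at most $13\varepsilon$. If adding at most two draws to $\zeta$ reaches the window, then $\zeta$ is near. Lemma C.1 therefore applies to every index in a nonzero term below. Set
$$\Pi:=\mathbb P(\zeta\text{ is near}),\qquad \gamma_A:=\mathbb Eg_{\zeta+2e_A}\le\Pi,\qquad \gamma_B:=\mathbb Eg_{\zeta+2e_B}\le\Pi.$$

**Step 1: curvature of $U$.** For $P=\varphi(x(S)/\theta)$, formula (13) equals $u(S)^2\,\mathbb E\,\partial_h^2\varphi(hN(S))$. We have $\omega''\ge0$ everywhere and $\omega''\ge c/\varepsilon$ on $[-25\varepsilon,25\varepsilon]$. By (8) and Jensen's inequality,
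$$\mathbb E\kappa(hN_i)\ge\tfrac14(m_i/\theta+h+\varepsilon^2)^{-3/2}\ge\frac1{4\mu_A^2\rho^3}.$$
Consequently,
$$Q(U)\ge c\Big[\frac{\Pi|v|^2}\varepsilon+\frac{\varepsilon^2u_i^2}{\mu_A^2\rho^3}+\frac{\varepsilon^2u_j^2}{\mu_B^2\bar\rho^3}\Big].\tag{14}$$

**Step 2: decomposition of $Q(W)$.** The function $W$ distinguishes only the types $i$, $A\setminus\{i\}$, $j$, $B\setminus\{j\}$ and $O$. As a signed measure on these types,
$$u=\sum_Xv_X\,m(\cdot\mid X)+\alpha(\delta_i-\delta_{A\setminus\{i\}})+\beta(\delta_j-\delta_{B\setminus\{j\}}).$$
Given the block counts, the counts of $i$ and $j$ are independent binomials. Define
$$H(\nu):=g_\nu f_k\bar f_l,\qquad H_A(\nu):=g_\nu f'_{k-1}\bar f_l,\qquad H_B(\nu):=g_\nu f_k\bar f'_{l-1}.$$
Expanding (13) gives $Q(W)=Q_1+Q_2+Q_3$, where
$$Q_1=h^{-2}\sum_{X,Y}v_Xv_Y\,\mathbb EH(\zeta+e_X+e_Y),$$
$$Q_2=2h^{-1}\sum_Xv_X\,\mathbb E\big[\alpha H_A(\zeta+e_A+e_X)+\beta H_B(\zeta+e_B+e_X)\big],$$
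$$Q_3=\sum_\nu g_\nu\Big[2\alpha\beta\,\pi(\nu-e_A-e_B)f'_{k-1}\bar f'_{l-1}-\alpha^2\pi(\nu-2e_A)\kappa_{k-2}\bar f_l-\beta^2\pi(\nu-2e_B)f_k\bar\kappa_{l-2}\Big].$$

**Step 3: changes of block mass.** Let $\nabla_k,\nabla_l$ denote forward differences. Since $\sum_Xv_X=0$,
$$Q_1=h^{-2}\,\mathbb E\,(v_A\nabla_k+v_B\nabla_l)^2H(\zeta).$$
By (9) and (10), $f_k$ and $\bar f_l$ are bounded, with first differences $O(h)$ and second differences $O(h^2)$. The corresponding bounds for $g_\nu$ are $O(h/\varepsilon)$ and $O(h^2/\varepsilon^2)$. Only near $\zeta$ contribute, so the discrete product rule gives
$$|Q_1|\le C\,\Pi|v|^2/\varepsilon^2.\tag{15}$$

**Step 4: mixed terms.** Since $\sum_Xv_X=0$, we may subtract $H_A(\zeta+2e_A)$ from each $H_A$ term of $Q_2$. Fix $X\ne A$, and put $\nu=\zeta+2e_A$ and $\nu'=\zeta+e_A+e_X$.

The function $\sqrt g$ is $(2/\varepsilon)$-Lipschitz in $\ell_1$. By (9) and (10), the product $f'_{k-1}\bar f_l$ is at most $C\bar\rho/\rho$ and changes by at most $Ch\bar\rho/\rho$ from $\nu$ to $\nu'$. Hence
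$$|H_A(\nu')-H_A(\nu)|\le\frac{Ch\bar\rho}{\varepsilon\rho}\big(\sqrt{g_\nu}+\sqrt{g_{\nu'}}\big).$$
Cauchy–Schwarz gives $\mathbb E\sqrt{g_\nu}\le\sqrt{\gamma_A\Pi}$.

If $g_{\nu'}>0$, then $\zeta_A,\zeta_X\ge1$. For $X=O$, this follows from $h\zeta_O\ge2r-2h-(2+2\varepsilon)>0$. The multinomial formula now gives
$$\frac{\pi(\zeta)^2}{\pi(\nu'-2e_A)\,\pi(\nu'-2e_X)}=\frac{(\zeta_A+1)(\zeta_X+1)}{\zeta_A\zeta_X}\le4.$$
The vector $\nu'-2e_X$ is near. A second application of Cauchy–Schwarz yields
$$\mathbb E\sqrt{g_{\nu'}}\le2\sum_{\nu':\,g_{\nu'}>0}\sqrt{g_{\nu'}\pi(\nu'-2e_A)}\,\sqrt{\pi(\nu'-2e_X)}\le2\sqrt{\gamma_A\Pi}.$$
Treating $H_B$ in the same way, and using $|v_X|\le\sqrt2|v|$, we obtain
$$|Q_2|\le\frac{C|v|\sqrt\Pi}\varepsilon\Big(|\alpha|\sqrt{\gamma_A}\,\frac{\bar\rho}\rho+|\beta|\sqrt{\gamma_B}\,\frac\rho{\bar\rho}\Big).\tag{16}$$

**Step 5: changes within blocks.** For $\nu$ in the window,
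$$\pi(\nu-e_A-e_B)^2=\frac k{k-1}\cdot\frac l{l-1}\,\pi(\nu-2e_A)\,\pi(\nu-2e_B).$$
Put $R:=(\bar f_l+4\sqrt h)/(f_k+4\sqrt h)$. By AM–GM, the first term in the bracket of $Q_3$ is at most
$$\alpha^2\pi(\nu-2e_A)\frac k{k-1}(f'_{k-1})^2R+\beta^2\pi(\nu-2e_B)\frac l{l-1}(\bar f'_{l-1})^2R^{-1}.$$
By Lemma C.1, the total coefficient of $\alpha^2\pi(\nu-2e_A)$ is then at most
$$(\bar f_l+4\sqrt h)\Big(\kappa_{k-2}-\frac1{64\rho^2}\Big)-\kappa_{k-2}\bar f_l\le\frac{C\sqrt h}{\rho^3}-\frac{c\bar\rho}{\rho^2}.$$
The coefficient for $\beta$ is symmetric. Summing over $\nu$ gives
$$Q_3\le\alpha^2\gamma_A\Big(\frac{C\sqrt h}{\rho^3}-\frac{c\bar\rho}{\rho^2}\Big)+\beta^2\gamma_B\Big(\frac{C\sqrt h}{\bar\rho^3}-\frac{c\rho}{\bar\rho^2}\Big).\tag{17}$$
Since $\rho$ and $\bar\rho$ are bounded, Young's inequality absorbs (16) into the negative terms of (17), at a cost of $C\Pi|v|^2/\varepsilon^2$. Next use $\alpha^2\le2u_i^2+2\rho^4v_A^2$ and $\gamma_A\le\Pi$, together with their counterparts for $B$. With (15), we get
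$$Q(W)\le C\Big[\frac{\Pi|v|^2}{\varepsilon^2}+\frac{\sqrt h\,\gamma_Au_i^2}{\rho^3}+\frac{\sqrt h\,\gamma_Bu_j^2}{\bar\rho^3}\Big].\tag{18}$$

**Step 6: the probability of the window.** Let $b_{n,k}:=\mathbb P(\mathrm{Bin}(n,m(A))=k)$. Then $\gamma_A\le\sum_kb_{n-2,k-2}$, summed over the integers with $|hk-y_0|<\varepsilon$. There are at most $2\varepsilon/h+1\le8\varepsilon/h$ of them. Each satisfies $k-2\ge1/(2h)$ and $k\le\frac43n\theta\le\frac23n$.

A binomial probability is largest when the success parameter equals the observed frequency. Stirling's formula therefore gives $b_{n-2,k-2},\,b_{n,k}\le C\sqrt h$, uniformly in $m$. In addition,
$$\Big(\frac{m(A)}\theta\Big)^2b_{n-2,k-2}=\frac{k(k-1)}{\theta^2n(n-1)}\,b_{n,k}\le2b_{n,k}.$$
Thus $\sqrt h\,\gamma_A\le C\varepsilon/\mu_A^2$, and the same argument applies to $B$.

Substituting into (18) and comparing with (14) proves $\varepsilon Q(W)\le C\,Q(U)$. Fix $M$ at least this constant. The polynomial $F_{MU-\varepsilon W,n}$ is then convex on the relative interior, and on the closed simplex by continuity. Summing over groups shows that $V_I$ is MP convex, and hence convex.

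### C.3 Sparsity and the pair-family properties

**Sparsity.** The function $\phi$ is positive and increasing on $[0,2]$, and $a,b\le1+3\varepsilon$ in the window. So $\Gamma$ is nonincreasing in $a$ and $b$. Moving all mass of each $A_\ell$ and $B_\ell$ to its planted coordinate cannot increase $V_I$. Some optimizer therefore has at most $2r\le s$ nonzero coordinates.

**Property (P1).** The quantities $|\omega'|$, $\varepsilon|\psi'|$, $\varepsilon|\phi'|$ and $\varepsilon\|\nabla g\|$ are universally bounded. So are $\phi(a)$ and $\phi(b)$ in the window, and the value of $\Gamma$ at the origin.

**Property (P2).** Take $w^\circ=y_0e_i+z_0e_j$, so that $G_{ij}(w^\circ)\le-\varepsilon\phi(y_0)\phi(z_0)$. We have $\psi(a)\le1+y\le3+\omega(y-y_0)$, and similarly for $b$. Hence
$$\frac{G_{ij}(w)-G_{ij}(w^\circ)}\varepsilon\ge\phi(y_0)\phi(z_0)-g\,\phi(a)\phi(b)-6M\varepsilon.$$
The product $g\,\phi(a)\phi(b)$ is always at most $\phi(1+3\varepsilon)^2$, and is at most $\phi(1/4)^2$ when $a,b\le1/4$. As $\varepsilon\to0$, the two resulting lower bounds tend to $0$ and to $\frac9{16}-\frac{49}{256}>\frac14$. Thus (P2) holds below a universal $\varepsilon_0$.

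**Property (P3).** We have $0\le\psi(a)-\varepsilon\le\sqrt a$ for all $a\ge0$, and $0\le\phi(a)-\varepsilon\le\sqrt a$ on $[0,2]$. Therefore
$$|G_{ij}(w)-G_0(w)|\le(M+1)\varepsilon^2(\sqrt{w_i}+\sqrt{w_j})+\varepsilon g\sqrt{w_iw_j}.$$
Since $g^2\,w(A)w(B)\le2$, the mean square over $A\times B$ is at most $C(\varepsilon^4\|w\|_1/d+\varepsilon^2/d^2)$. This completes the proof of Proposition 2.2. $\square$

## D Proofs of the Minimax Bounds

### D.1 Lower bounds

Suppose first that $K\ge1024$, and let $c_1>0$ be a small universal constant.

For Theorem 3.1, use Proposition 2.2 with $\lambda=L/(6C_0)$ and $\varepsilon=c_1\min\{1,(Ks/\bar T)^{1/4},K/\sqrt{\bar T}\}$. By (1),
$$\frac{\lambda^2\theta^2\iota T}{\sigma^2}\le C\bar T\Big(\frac{\varepsilon^4}{Ks}+\frac{\varepsilon^2}{K^2}\Big)\le Cc_1^2.$$

For Theorem 3.2, use Proposition 2.1 with $\lambda=c_1L$ and $\varepsilon=\frac12\min\{1,(Ks/\bar T)^{1/4}\}$. Since $\bar T\le K^2$,
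$$\frac{\lambda^2\theta^2\iota T}{\sigma^2}\le Cc_1^2\,\bar T\Big(\frac{\varepsilon^4}{Ks}+\frac1{K^2}\Big)\le Cc_1^2.$$
In both cases Lemma 2.1 applies and gives the stated bound.

If $K<1024$, it suffices to prove an error of order $\tau:=\frac L8\min\{1,\bar T^{-1/2}\}$. Take $V_\pm=\pm\tau(x_1-x_2)\in\mathcal S_1$, with the observations of Appendix A. By (5) and Pinsker's inequality, the two transcript laws have total variation distance at most $1/2$. At every point, the two optimality gaps are nonnegative and sum to $2\tau$. One of the expected gaps is therefore at least $\tau/2$. $\square$

### D.2 Upper bound in Theorems 3.1 and 3.2

If $\bar T<64Ks$, the trivial regret bound $2LT$ suffices. Otherwise run Algorithm 1. Then $n\le2\sqrt{s\bar T/K}$ and $K\delta\le8\sqrt{Ks\bar T}/T\le1$, so the update is well defined.

Write $F=F_{V,n}$. The likelihood-score identity makes $\widehat g_t$ conditionally unbiased for the derivative of $F$ at $m_t$ in every direction with zero coordinate sum (Anonymous, 2026, Lemma E.2). Since $|Y_t-Y_1|\le4\sigma$,
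$$\eta|\widehat g_{t,k}|\sqrt{m_{t,k}}\le\frac{4\eta\sigma n}{\sqrt\delta}=\frac12,\qquad \mathbb E[\widehat g_{t,k}^2\mid\text{past}]\le\frac{16\sigma^2n}{m_{t,k}}.$$
For scalars with $|\gamma|\sqrt m\le1/2$, maximizing a quadratic in $\sqrt z$ gives
$$\sup_{z\ge0}\Big\{\gamma(m-z)-\frac{(\sqrt z-\sqrt m)^2}{\sqrt m}\Big\}=\frac{\gamma^2m^{3/2}}{1+\gamma\sqrt m}\le2\gamma^2m^{3/2}.$$

Let $x^*$ be an $s$-sparse optimizer and put $x^\delta:=(1-K\delta)x^*+\delta\mathbf 1$. The three-point inequality for the constrained update yields
$$\eta\langle\widehat g_t,m_t-x^\delta\rangle\le D(x^\delta,m_t)-D(x^\delta,m_{t+1})+2\eta^2\sum_km_{t,k}^{3/2}\widehat g_{t,k}^2.$$
We have $D(x^\delta,m_2)\le2\sqrt K$ and $\sum_k\sqrt{m_{t,k}}\le\sqrt K$. Summing over $t$ and using convexity of $F$ gives
$$\mathbb E\sum_{t=2}^T\big(F(m_t)-F(x^\delta)\big)\le16\sigma\sqrt{nKT}.$$

The convex function $F$ has oscillation at most $2L$, so $F(x^\delta)\le F(x^*)+2LK\delta$. Also $F(x^*)-V^*\le L\sum_k\sqrt{x_k^*/n}\le L\sqrt{s/n}$. The expected regret is thus at most
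$$2L+16\sigma\sqrt{nKT}+8LnK+LT\sqrt{s/n}\le CLT(Ks/\bar T)^{1/4},$$
where we used $nK\le T$ and $\sigma\sqrt{nKT}=LT\sqrt{nK/\bar T}$. $\square$

### D.3 Proof of Corollary 3.1

By Theorem 3.1, it remains to achieve regret $C\sigma K\sqrt T\log^5(2KT)$. Some optimizer lies on an edge of the simplex. We run one learner per edge and combine them with confidence bounds, a standard device (Cutkosky et al., 2020).

We use the one-dimensional case of the main theorem of Bakhtiari et al. (2026). Consider a convex loss $[-1,1]\to[0,1]$ and conditionally centered noise $\xi$ with $\mathbb E[e^{\xi^2}\mid\text{past and action}]\le2$. For every horizon $k$ and $\delta'\in(0,1/2)$, their algorithm has regret at most $C\sqrt k\log^5(100k/\delta')$ with probability at least $1-\delta'$.

After one reference query, the rescaled objective $(V-Y_1+4\sigma)/(8\sigma)$ satisfies these assumptions on every edge. On each edge, run that algorithm with doubling horizons and $\delta'=(2KT)^{-3}$. Put $\Lambda:=C\sigma\log^5(2KT)$. By a union bound and Azuma's inequality, with probability at least $1-1/T$ the following hold for every edge and every $k\le T$:

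- Its first $k$ plays have regret at most $\Lambda\sqrt k$ relative to the minimum on that edge.
- The noise in those plays sums to at most $\Lambda\sqrt k$ in absolute value.

Give an edge played $k$ times an index equal to its average observation minus $2\Lambda/\sqrt k$, with index $-\infty$ if $k=0$. In each round, advance an edge of smallest index.

On the event above, the index of an optimal edge never exceeds $V^*$. Suppose edge $e$ is played $k_e\ge1$ times in total. Its index was at most $V^*$ before its last play, so its earlier plays have regret at most $3\Lambda\sqrt{k_e}$ relative to $V^*$. Its last play costs at most $2L$. The total regret is therefore at most
$$2L+(3\Lambda+2L)\sum_e\sqrt{k_e}\le C\Lambda K\sqrt T.$$
The complementary event contributes at most $2L$ to the expectation. $\square$
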